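# One Sample Defeats All Convex Potential Boosters: A Short Proof of the Long–Servedio Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Long and Servedio proved that boosters which minimize a convex potential cannot tolerate random classification noise, whether they optimize globally, stop early, or bound the $L_1$ norm of their weights. We derive all three statements from one four-example data set and one short exchange lemma. The proof never locates a minimizer, and it differentiates the potential only at zero. It covers every way of breaking ties, and with $m$ examples it gives error $1-2/m$. The data set does not depend on the $L_1$ bound, so choosing that bound adaptively cannot help, as Long and Servedio suspected.

**Keywords** boosting · random classification noise · convex loss · regularization

## 1 Introduction

### 1.1 Background

AdaBoost [6], LogitBoost [7] and MadaBoost [5] can each be viewed as coordinate descent on a convex function of the margins. Long and Servedio [8] showed that this approach breaks down when labels are flipped at random, however rarely. For every convex potential and noise rate, they found a linearly separable sample such that minimizing the noisy potential misclassifies half of it. They also showed that neither early stopping nor a fixed $L_1$ bound repairs the failure.

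Schapire and Freund [12, Section 12.3] give a textbook account centered on the exponential loss. Mansour, Nock and Williamson [10] extend the results on global minimization and early stopping to asymmetric proper losses, using the construction of [8] with an extra parameter. Related lower bounds for minimizers of convex losses are due to Ben-David, Loker, Srebro and Sridharan [2] for adversarial labels, and to Diakonikolas, Gouleakis and Tzamos [4] in the Massart model; see also [3].

### 1.2 Motivation: must we find the minimizer?

The proof in [8] has three parts.

- For global minimization, it constructs an exact stationary point by two intermediate value arguments. The second needs the continuity and monotonicity of a function defined implicitly by the first.
- For early stopping, it rotates the sample to put that point on an axis, and then compares directional derivatives.
- For $L_1$ regularization, it uses a different sample, depending on the norm bound, and two further lemmas.

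The later treatments known to us either build on this construction or prove a different statement. Yet the theorem only asks on which side of one line the booster's output falls. This suggests that we need not find the output at all.

### 1.3 Our results: one exchange handles all three boosters

We construct a sample in the plane with the following property. Suppose that weights $(\alpha_1,\alpha_2)$ have lower potential than $(0,0)$ and correctly classify a certain repeated example. Then $(\alpha_1+\alpha_2,0)$ has lower potential still.

None of the three boosters can output weights that are improvable in this way. A global minimizer cannot be improved at all. The exchange does not increase the $L_1$ norm. Coordinate descent, on our sample, searches the whole first axis in its first round. So all three misclassify the repeated example.

Several ingredients come from earlier work. The three roles played by our examples, and their names, are from [8, Section 4]. The use of a tiny sample to make the potential nearly linear is from [8, Section 6]. A linear loss sees only the sum of the signed examples, a fact used in [11] and turned into a three-point counterexample for that loss in [9]. The growth bound (2) below also appears in the appendix of [9]. Our contribution is the exchange argument and the sample that makes it work. The proof invokes no result from these papers.

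## 2 Background and Notation

We use the model of [8]. Let $\mathcal H=\{h_1,\dots,h_n\}$ be a set of base classifiers $h_i:X\to[-1,1]$. A weight vector $\alpha\in\mathbf R^n$ predicts the sign of $F_\alpha(x)=\sum_i\alpha_ih_i(x)$. The *margin* of an example $(x,y)\in X\times\{-1,1\}$ is $yF_\alpha(x)$. An example with negative margin is misclassified.

### 2.1 Potential functions

**Definition 1** A function $\phi:\mathbf R\to[0,\infty)$ is *admissible* if it is convex, differentiable at $0$, and has $\phi'(0)<0$.

A *convex potential function* in the sense of [8] is convex, nonincreasing and $C^1$, has $\phi'(0)<0$, and tends to $0$ at $+\infty$. Such a function is nonnegative, hence admissible. (The admissible functions are the nonnegative convex losses that are classification-calibrated [1].)

### 2.2 The three boosters

Given a distribution $\mathcal D$ over examples, the potential of $\alpha$ is
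$$P_{\phi,\mathcal D}(\alpha)=\mathbf E_{(x,y)\sim\mathcal D}\,\phi(yF_\alpha(x)).$$

- $B_\phi^{\rm ideal}$ outputs a minimizer of $P_{\phi,\mathcal D}$.
- $B_{\phi,K}^{\rm early}$ starts at $\alpha=0$ and runs for $K\ge1$ rounds. Each round selects an index $i$ maximizing $-\partial P_{\phi,\mathcal D}/\partial\alpha_i$ and then minimizes the potential over $\alpha_i$.
- $B_{\phi,C}^{L_1}$, for $C>0$, outputs a minimizer subject to $\|\alpha\|_1\le C$.

Ties may be broken arbitrarily. About the rounds after the first, we use only that they do not increase the potential. If $\phi$ is not differentiable everywhere, those rounds may follow any rule with this property.

### 2.3 Random classification noise and noise tolerance

Let $S$ be a finite multiset of examples labeled by a target $c$. We call $\mathcal H$ *boostable with respect to $c$ and $S$ with margin $\gamma>0$* if some $\alpha\neq0$ gives every example in $S$ margin at least $\gamma\|\alpha\|_1$.

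For $0<\eta<1/2$, the distribution $\mathcal D_{\eta,S}$ picks a uniform element of $S$ and flips its label with probability $\eta$. A booster *tolerates random classification noise (RCN) at rate $\eta$* if, for every boostable instance and every $\epsilon>0$, running it on $\mathcal D_{\eta,S}$ yields at some stage a classifier with accuracy at least $1-\eta-\epsilon$ on $S$.

## 3 Main Result

**Theorem 1 (Long and Servedio [8])** *Let $\phi$ be a convex potential function and let $0<\eta<1/2$. Then none of the following tolerates RCN at rate $\eta$: (i) $B_\phi^{\rm ideal}$; (ii) $B_{\phi,K}^{\rm early}$, for any $K$; (iii) $B_{\phi,C}^{L_1}$, for any $C>0$.*

We prove a stronger statement.

**Theorem 2** *Let $X=[-1,1]^2$, $\mathcal H=\{h_1(x)=x_1,\ h_2(x)=x_2\}$ and $c(x)=\operatorname{sgn}(x_2)$. For every admissible $\phi$, every $0<\eta<1/2$ and every integer $m\ge3$, there are $\gamma>0$ and a multiset $S$ of $m$ examples, three of them distinct, such that:*

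*(a) $\mathcal H$ is boostable with respect to $c$ and $S$ with margin $\gamma$;*

*(b) for all $K\ge1$ and all $C>0$, every possible output of $B_\phi^{\rm ideal}$, $B_{\phi,K}^{\rm early}$ or $B_{\phi,C}^{L_1}$ on $\mathcal D_{\eta,S}$ misclassifies $m-2$ of the examples in $S$.*

For $m=4$ the accuracy is at most $1/2$, which is below $1-\eta-\epsilon$ whenever $\epsilon<1/2-\eta$. This gives Theorem 1. The same case gives the quantitative Theorems 2 and 3 of [8], which assert two errors out of four for the first two boosters and error $1/2-\beta$, for any $\beta>0$, for the third.

Section 4 constructs $S$, proves the exchange lemma and treats $B_\phi^{\rm ideal}$. Sections 5 and 6 apply the lemma to the other two boosters.

## 4 Analysis of the global optimization booster

### 4.1 The basic idea

One example sits at $(1,1)$, so its margin is $s=\alpha_1+\alpha_2$. Its mislabeled copy keeps $s$ bounded, and it is indifferent to how $s$ is divided between the two weights. The division is therefore decided by the other examples, which are tiny. Although $h_2$ is right on all of them, $h_1$ has the larger sum over them, so to first order it pays to move all the weight to $h_1$.

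Two facts make this first-order comparison rigorous. Before the move, the linear approximation is a lower bound, by convexity. After the move, the weights are bounded, so the approximation is accurate on the tiny examples.

### 4.2 The sample $S$

All labels in $S$ are $+1$. For a value $0<\gamma\le 1/(2m-1)$ chosen below, $S$ consists of

- one *large margin example* $(1,1)$;
- $m-2$ copies of the *penalizer* $(-\gamma,\gamma)$;
- one *puller* $((2m-1)\gamma,\gamma)$.

These points lie in $X$, and the weights $(0,1)$ give each of them margin at least $\gamma$. This proves (a). The penalizers have margin $\gamma(\alpha_2-\alpha_1)$, so for (b) it suffices to show that every output has $\alpha_1>\alpha_2$.

We call the penalizers and the puller the *small* examples. They sum to $\gamma\,(m+1,\,m-1)$.

An example with clean margin $z$ has expected noisy loss
$$\psi(z)=(1-\eta)\phi(z)+\eta\phi(-z).$$
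Put $b=-\phi'(0)>0$ and $a=(1-2\eta)b>0$. Then $\psi$ is convex and nonnegative, and $\psi'(0)=-a$. The tangent lines of $\psi$ and $\phi$ at $0$, together with $\phi\ge0$, give
$$\psi(z)\ge\psi(0)-az,\tag{1}$$
$$\psi(z)\ge\eta\,\phi(-|z|)\ge\eta b|z|.\tag{2}$$

Under the weights $(s,0)$, the small examples have total loss $q(\gamma s)$, where
$$q(t)=(m-2)\,\psi(-t)+\psi((2m-1)t).$$
Since $q'(0)=-(m+1)a<-ma$, there is a $\tau>0$ such that
$$q(t)<q(0)-mat\qquad\text{for }0<t\le\tau.\tag{3}$$
Let $R=m\psi(0)/(\eta b)$. Neither $\tau$ nor $R$ depends on $\gamma$, and we take $\gamma$ small enough that $\gamma R\le\tau$.

### 4.3 Proof of Theorem 2 for the $B_\phi^{\rm ideal}$ booster

Rescaling the potential does not affect the boosters, so we work with
$$P(\alpha)=m\,P_{\phi,\mathcal D_{\eta,S}}(\alpha)=\sum_{(x,1)\in S}\psi(\alpha\cdot x).$$
This function is continuous. The examples span $\mathbf R^2$, so by (2) it tends to infinity with $\|\alpha\|_1$. Hence all the minima in Section 2.2 are attained. Summing the examples gives
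$$-\nabla P(0)=a\,\bigl(1+(m+1)\gamma,\ \ 1+(m-1)\gamma\bigr).\tag{4}$$
In particular,
$$P(s,0)<P(0)\qquad\text{for all sufficiently small }s>0.\tag{5}$$

**Lemma 1 (Exchange)** *If $P(\alpha)<P(0)$ and $\alpha_1\le\alpha_2$, then $P(\alpha_1+\alpha_2,\,0)<P(\alpha)$.*

*Proof* Let $s=\alpha_1+\alpha_2$. Under $\alpha$, the margins of the small examples sum to
$$\gamma\bigl((m+1)\alpha_1+(m-1)\alpha_2\bigr)=\gamma(ms+\alpha_1-\alpha_2)\le m\gamma s.$$
Applying (1) to each small example, and using $q(0)=(m-1)\psi(0)$, we get
$$P(\alpha)\ge\psi(s)+q(0)-ma\gamma s.\tag{6}$$

If $s\le0$, then (1) shows that the right side is at least $\psi(0)+q(0)=P(0)$, contrary to hypothesis. So $s>0$. Also, (2) gives $\eta bs\le\psi(s)\le P(\alpha)<P(0)=m\psi(0)$, so $s<R$.

Thus $0<\gamma s\le\tau$, and (3) and (6) yield
$$P(s,0)=\psi(s)+q(\gamma s)<\psi(s)+q(0)-ma\gamma s\le P(\alpha).\qquad\square$$

Now let $\alpha$ be any global minimizer. It satisfies $P(\alpha)<P(0)$ by (5), and $P(\alpha)\le P(\alpha_1+\alpha_2,0)$ by minimality. Lemma 1 forces $\alpha_1>\alpha_2$. $\square$

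## 5 Early stopping

By (4), the first round selects $h_1$, and so it minimizes $P$ over the first axis. Later rounds do not increase $P$. Therefore the weights $\alpha$ after any $K\ge1$ rounds satisfy $P(\alpha)\le P(s,0)$ for every real $s$. In particular $P(\alpha)<P(0)$ by (5), and $P(\alpha)\le P(\alpha_1+\alpha_2,0)$. Lemma 1 forces $\alpha_1>\alpha_2$. $\square$

## 6 $L_1$ regularization

Let $\alpha$ minimize $P$ subject to $\|\alpha\|_1\le C$. By (5), $P(\alpha)<P(0)$. The vector $(\alpha_1+\alpha_2,0)$ is feasible by the triangle inequality, so $P(\alpha)\le P(\alpha_1+\alpha_2,0)$. Lemma 1 forces $\alpha_1>\alpha_2$. This completes the proof of Theorem 2, and hence of Theorem 1. $\square$

## 7 Consequences for Known Boosting Algorithms

Nothing in this section is needed for Theorem 1.

**An explicit sample.** For $m=4$, the sample is
$$(1,1),\quad(-\gamma,\gamma),\quad(-\gamma,\gamma),\quad(7\gamma,\gamma).$$
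The single value $\gamma=\eta(1-2\eta)/300$ works for all of the following potentials:

- the AdaBoost potential $e^{-z}$;
- the MadaBoost potential, equal to $1-z$ for $z\le0$ and $e^{-z}$ for $z>0$;
- the LogitBoost potential $\ln(1+e^{-z})$;
- the hinge loss $\max(0,1-z)$ and the squared loss $(1-z)^2$, which fall outside the definition in [8].

Indeed, each has $\phi(0)\le1.4\,b$ and satisfies $\phi(z)\le\phi(0)-bz+bz^2$ for $|z|\le1$. Hence $q(t)\le q(0)-5at+51bt^2$ for $0\le t\le1/7$, and (3) holds with $\tau=(1-2\eta)/52$. Since $R\le5.6/\eta$, we have $\gamma R\le\tau$.

As in [8], these statements concern the boosters of Section 2.2 built from these potentials. The published algorithms may differ in details such as step size.

**Adaptive regularization.** Long and Servedio [8, Section 9] asked whether a booster could tolerate noise by choosing its $L_1$ bound after seeing the data, and expected that it could not. Theorem 2 confirms this in their model, since one distribution $\mathcal D_{\eta,S}$ defeats every $C>0$ at once.

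**The error count is exact.** All three boosters give positive margin to the large margin example and the puller. To see this, put $C=\infty$ for the two unconstrained boosters. In every case the output satisfies $\|\alpha\|_1\le C$ and $P(\alpha)\le P(s,0)$ whenever $|s|\le C$.

Let $s$ minimize $\psi$ subject to $|s|\le C$. Then $\psi(s)<\psi(0)$, so $0<s<R$ by (1) and (2). Now (3) gives
$$P(\alpha)\le P(s,0)<\psi(s)+(m-1)\psi(0).$$
If $m-1$ examples had nonpositive margin, each would contribute at least $\psi(0)$ to $P(\alpha)$. The remaining example has margin at most $C$ in absolute value, so it would contribute at least $\psi(s)$. This contradicts the display.

## 8 Discussion

The three failures found by Long and Servedio have a common cause. In Lemma 1, the assumption $\eta>0$ serves only to bound $\alpha_1+\alpha_2$. Once that sum is bounded, the potential prefers the base classifier with the larger total margin to the one that is always right.

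The use of positive labels alone is a convenience. Replacing an example $(x,1)$ by $(-x,-1)$ changes no margin and is consistent with $c$. Doing this to the two penalizers when $m=4$ balances the labels. Then even the constant prediction of the initial vector $\alpha=0$ has error $1/2$, which covers the degenerate choices $K=0$ and $C=0$.

Like the original theorem, ours uses confidence-rated base classifiers, gives the booster the noisy distribution itself, and lets $\gamma$ depend on $\eta$. It would be interesting to know whether an equally short exchange argument works for base classifiers with values in $\{-1,1\}$.
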